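# A Direct Proof of Strong Duality for Commuting Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Rendl proved that a semidefinite program with commuting data matrices, if it and its dual are both feasible, can be solved through a linear program, with both optima attained and no duality gap. Their proof quotes the duality theorem of linear programming, which is the diagonal case of the result. We give a proof from linear algebra alone. Its core is one short induction in which every subproblem is primal and dual feasible. The same proof covers data from a symmetric association scheme.

Key words: semidefinite programming, commuting matrices, strong duality, association scheme

## 1 Introduction

A semidefinite program (SDP) is specified by real symmetric matrices $M_0,\dots,M_m$ of order $n$ and a vector $b\in\mathbb R^m$. The primal and dual problems are

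$$\text{(SDP-P)}\quad \max\ \langle M_0,X\rangle \ \text{ subject to } \langle M_j,X\rangle=b_j\ (1\le j\le m),\quad X\succeq 0,$$

$$\text{(SDP-D)}\quad \min\ b^Ty \ \text{ subject to } Z=\sum_{j\ge1}y_jM_j-M_0\succeq 0 .$$

Even when both are feasible, their values can differ or fail to be attained. Goemans and Rendl [7, Theorem 1] showed that neither happens if the $M_j$ commute, and that optimal solutions can then be read off from a linear program (LP) and its dual. An earlier instance of this reduction is Schrijver's comparison of the Delsarte and Lovász bounds [11]. Later work extends the reduction to matrix $*$-algebras [1] and Jordan algebras [10].

Passing between the SDP and the LP takes only a few lines. The substance of the theorem is the existence of optimal solutions with no gap, and for this [7] quotes LP duality. When the $M_j$ are diagonal, however, the theorem is exactly the duality theorem for a feasible pair of linear programs. Every proof must therefore either establish that result or import it, and we count it as part of the proof when comparing arguments.

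The standard way to supply it has two stages. One first proves Farkas' lemma, for which there are short inductive proofs such as Bartl's [2]. One then applies the lemma to a combined primal-dual system, and refutes the resulting certificate separately according to whether one of its multipliers is positive or zero; see von Stengel [13, Section 3]. Another way works with arbitrary linear programs by induction or pivoting, as in Bland [3], Fukuda and Matsui [5], and Fukuda and Terlaky [6]. It has to account for infeasible and unbounded programs along with solvable ones. For matrix games there is a direct induction due to Loomis [9], but von Stengel [13, Section 5] reports that it seems difficult to extend to LP duality.

This note shows that infeasible problems need never be considered. The proof has two steps.

- Two orthogonally complementary affine spaces that both meet the nonnegative orthant contain a pair of orthogonal nonnegative vectors. We prove this by an induction that preserves the hypothesis on both spaces (Section 3).
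- Commuting data for which (SDP-P) and (SDP-D) are feasible give two such spaces. This yields Theorem 1 of [7] and its corollary for association schemes together (Section 4).

The simplification lies in the first step, which uses no theorem of the alternative, separation, compactness or pivoting. The second step is the known reduction, and we write it out in full. A reader who takes LP duality for granted needs only the second step, and for that reader we claim no saving.

**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}XY$, and $X\succeq0$ means that $X$ is symmetric and positive semidefinite. Vector inequalities are componentwise. The orthogonal complement of a subspace $U$ is $U^\perp$.

## 2 Commuting Matrices and Association Schemes

The linear programs in the theorem are defined from an expansion

$$M_j=\sum_{i=1}^r a_{ji}E_i\qquad(0\le j\le m),\tag{1}$$

where $E_1,\dots,E_r$ are nonzero symmetric matrices with $E_iE_k=\delta_{ik}E_i$. Two standard facts of linear algebra provide such expansions.

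F1. Commuting real symmetric matrices have a common orthonormal basis of eigenvectors $q_1,\dots,q_n$, see [8]. So if the $M_j$ commute, then (1) holds with $r=n$ and $E_i=q_iq_i^T$, and $a_{ji}$ is the eigenvalue of $M_j$ on $q_i$.

F2. A symmetric association scheme consists of nonzero symmetric 0,1-matrices $A_0=I,A_1,\dots,A_l$ that sum to the all-ones matrix and whose span $\mathcal A$ is closed under multiplication. The space $\mathcal A$ has a basis of $l+1$ matrices $E_i$ with $E_iE_k=\delta_{ik}E_i$, see [4]. So if all $M_j$ lie in $\mathcal A$, then (1) holds with $r=l+1$.

Put $\mu_i=\operatorname{tr}E_i$. This is the rank of $E_i$, so it is positive, and it equals 1 in case F1. Since $E_i=E_i^TE_i$, we have

$$E_i\succeq0,\qquad \langle E_i,E_k\rangle=\delta_{ik}\mu_i,\qquad \langle E_i,X\rangle=\operatorname{tr}(E_iXE_i)\ge0\ \text{ for } X\succeq0.\tag{2}$$

Let $A$ be the $m\times r$ matrix $(a_{ji})_{j\ge1}$, and let $c_i=a_{0i}$. The linear programs of [7] are

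$$\text{(LP-P)}\quad\max\ c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$

$$\text{(LP-D)}\quad\min\ b^Ty\ \text{ subject to } z=A^Ty-c\ge0.$$

## 3 Preserving Feasibility

Call $(P,D)$ a *feasible pair* in $\mathbb R^r$ if $P$ is a translate of a subspace $U$, $D$ is a translate of $U^\perp$, and each of them contains a nonnegative vector. The definition is symmetric in $P$ and $D$. We show by induction on $r$ that there are nonnegative $x\in P$ and $z\in D$ with $x^Tz=0$. This is trivial for $r=0$, so let $r\ge1$.

The induction hypothesis gives the following for each index $i$.

> $(*)$ If some nonnegative vector of $P$ has $i$th coordinate 0, then there are $x\in P$ and $z\in D$ with $x^Tz=0$, $\ x_i=0$, and $x_k,z_k\ge0$ for all $k\ne i$.

To see this, delete coordinate $i$ from all vectors in $\{x\in P:x_i=0\}$ and in $D$. Both resulting affine spaces in $\mathbb R^{r-1}$ contain a nonnegative vector. Their direction spaces come from $\{u\in U:u_i=0\}$ and $U^\perp$. These remain orthogonal complements after the deletion, because a vector $u$ with $u_i=0$ lies in $U$ exactly when $\sum_{k\ne i}u_kv_k=0$ for all $v\in U^\perp$. So the induction hypothesis applies, and preimages of the two vectors it provides satisfy $(*)$. By symmetry, $(*)$ also holds with the roles of $P$ and $D$ exchanged.

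One of $U$ and $U^\perp$ is nonzero, and we may assume that it is $U$. Then $P$ contains a line through a nonnegative vector. This line leaves the nonnegative orthant, and it does so at a nonnegative vector with some coordinate $i$ equal to 0. Take $x,z$ from $(*)$ for this $i$. If $z_i\ge0$, we are done.

Suppose that $z_i<0$. The segment from $z$ to a nonnegative vector of $D$ contains a point with $i$th coordinate 0. This point lies in $D$ and is nonnegative, since all other coordinates are nonnegative at both ends. Thus $(*)$, with the roles exchanged, gives $x'\in P$ and $z'\in D$ with $x'^Tz'=0$, $z'_i=0$, and $x'_k,z'_k\ge0$ for $k\ne i$. Since $x-x'\in U$ and $z'-z\in U^\perp$,

$$0=(x-x')^T(z'-z)=x^Tz'+x'^Tz\ \ge\ x'_iz_i .\tag{3}$$

As $z_i<0$, this forces $x'_i\ge0$. Hence $x',z'$ are the required vectors, and the induction is complete.

**Lemma 1** *Let $P$ and $D$ be translates of orthogonally complementary subspaces of $\mathbb R^r$. If each contains a nonnegative vector, then there are nonnegative $x\in P$ and $z\in D$ with $x^Tz=0$.*

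The individual moves in this proof are old. Fixing a coordinate on one side and dropping it on the other is the deletion and contraction of [3, 5]. Imposing a dropped constraint as an equation once it is found violated is the step of Seidel's algorithm [12]. The closest earlier argument is the finiteness proof for the criss-cross method, see [6]. There orthogonality is used to exclude four combinations of almost optimal and almost infeasible configurations, and (3) corresponds to the case where both are almost optimal.

What we add, and have not seen elsewhere, is the order of the steps. The index $i$ is chosen so that the first subproblem is a feasible pair. If its solution fails, that failure shows that the second subproblem is a feasible pair too. This removes the infeasibility certificates, and with them the other three cases.

## 4 Solving the Semidefinite Program

Assume (1), and let (SDP-P) and (SDP-D) be feasible. As in [7], we associate with $x,z\in\mathbb R^r$ the matrices

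$$X=\sum_i\frac{x_i}{\mu_i}E_i,\qquad Z=\sum_i z_iE_i.\tag{4}$$

Given any feasible matrix $X$ of (SDP-P), put $x_i=\langle E_i,X\rangle$. This is the usual projection of symmetry reduction [1, 10]. Then $x\ge0$ by (2), and $\langle M_j,X\rangle=\sum_ia_{ji}x_i$ for $0\le j\le m$ by (1). So $x$ is feasible for (LP-P) with the same objective value. Conversely, let $x$ be feasible for (LP-P). By (2), the matrix $X$ in (4) is positive semidefinite and has $\langle E_i,X\rangle=x_i$. So it is feasible for (SDP-P), again with the same value.

On the dual side, (1) gives $\sum_{j\ge1}y_jM_j-M_0=\sum_iz_iE_i$ with $z=A^Ty-c$. By (2), this matrix is positive semidefinite exactly when $z\ge0$. So (SDP-D) and (LP-D) have the same feasible vectors $y$ and the same objective. It follows that both linear programs are feasible, and that (4) takes their optimal solutions to optimal solutions of (SDP-P) and (SDP-D).

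Now $P=\{x:Ax=b\}$ and $D=\{A^Ty-c:y\in\mathbb R^m\}$ are translates of the null space and the row space of $A$, so they form a feasible pair. All feasible $x$ and $(y,z)$ satisfy

$$b^Ty-c^Tx=x^Tz\ge0,$$

and Lemma 1 provides a choice with equality. Both linear programs therefore attain their optima, and the two values agree. Consequently any optimal $x$ and $(y,z)$ have $x^Tz=0$, and by (2) the matrices (4) satisfy $\langle X,Z\rangle=x^Tz=0$.

With the expansion F1, this is Theorem 1 of [7].

**Theorem 2 (Goemans and Rendl)** *Let $M_0,\dots,M_m$ be commuting real symmetric matrices, and let (SDP-P) and (SDP-D) be feasible. Then the programs (LP-P) and (LP-D) formed from F1 have optimal solutions. For any such solutions $x$ and $(y,z)$, the matrices*

$$X=\sum_i x_iq_iq_i^T,\qquad Z=\sum_i z_iq_iq_i^T$$

*give optimal solutions $X$ of (SDP-P) and $(y,Z)$ of (SDP-D). They satisfy $\langle M_0,X\rangle=b^Ty$ and $\langle X,Z\rangle=0$.*

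With the expansion F2, the matrices (4) lie in $\mathcal A$, and the same argument gives Corollary 2 of [7].

**Corollary 3 (Goemans and Rendl)** *Let $M_0,\dots,M_m$ lie in the span $\mathcal A$ of a symmetric association scheme $A_0,\dots,A_l$, and let (SDP-P) and (SDP-D) be feasible. Then the programs (LP-P) and (LP-D) formed from F2, in which $x$ and $z$ have $l+1$ coordinates, have optimal solutions. Formula (4) turns any such solutions into optimal matrices $X,Z\in\mathcal A$ with $\langle X,Z\rangle=0$.*

Inequality constraints, which [7] needs for the maximum cut problem, are covered as well. For each constraint $\langle M_j,X\rangle\le b_j$, enlarge all matrices by a $1\times1$ diagonal block, equal to 1 in $M_j$ and to 0 in the other data matrices and the $E_i$. Add the projection onto the new coordinate to the list of the $E_i$. Then (1) still holds, the new diagonal entry of $X$ is the slack of the constraint, and the new block of $Z$ imposes $y_j\ge0$.

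## References

[1] C. BACHOC, D.C. GIJSWIJT, A. SCHRIJVER and F. VALLENTIN. Invariant semidefinite programs. arXiv:1007.2905, 2010.

[2] D. BARTL. A very short algebraic proof of the Farkas Lemma. *Mathematical Methods of Operations Research*, 75:101–104, 2012.

[3] R.G. BLAND. A combinatorial abstraction of linear programming. *Journal of Combinatorial Theory, Series B*, 23:33–57, 1977.

[4] A.E. BROUWER and W.H. HAEMERS. Association schemes. In *Handbook of Combinatorics*, Elsevier, 747–771, 1995.

[5] K. FUKUDA and T. MATSUI. Elementary inductive proofs for linear programming. *RIMS Kôkyûroku*, 680, 1989.

[6] K. FUKUDA and T. TERLAKY. Criss-cross methods: a fresh view on pivot algorithms. *Mathematical Programming*, 79:369–395, 1997.

[7] M.X. GOEMANS and F. RENDL. Semidefinite programs and association schemes. *Computing*, 63:331–340, 1999.

[8] R.A. HORN and C.R. JOHNSON. *Matrix Analysis*. Cambridge University Press, 1985.

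[9] L.H. LOOMIS. On a theorem of von Neumann. *Proceedings of the National Academy of Sciences*, 32:213–215, 1946.

[10] F. PERMENTER and P.A. PARRILO. Dimension reduction for semidefinite programs via Jordan algebras. arXiv:1608.02090, 2016.

[11] A. SCHRIJVER. A comparison of the Delsarte and Lovász bounds. *IEEE Transactions on Information Theory*, 25:425–429, 1979.

[12] R. SEIDEL. Small-dimensional linear programming and convex hulls made easy. *Discrete and Computational Geometry*, 6:423–434, 1991.

[13] B. VON STENGEL. Zero-sum games and linear programming duality. *Mathematics of Operations Research*, 49:1091–1108, 2024. arXiv:2205.11196.
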